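\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{changepage}
\usepackage{enumerate}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}

\begin{document}

\title[Recovering Principal Minors from Noisy Queries]{Recovering the Principal Minors of an Arbitrary Matrix from Noisy Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the problem of recovering all principal minors of an $N\times N$ matrix from polynomially many approximate ones. Known algorithms either need exact data, or need a form of symmetry together with lower bounds on the nonzero entries. We show that no assumption on the off-diagonal entries is necessary. Take any real or complex matrix and perturb its diagonal at random by at most $\sigma$. With high probability, the $O(N^4)$ principal minors of order at least $N-4$, known to within $\delta$, determine every principal minor to within $(N/\sigma)^{O(N)}\delta$, and a deterministic polynomial-time algorithm attains this bound. For $\sigma\le 1/N$, the bound is optimal up to the constant in the exponent among all algorithms that make subexponentially many queries. When the generating polynomial of the minors can be evaluated approximately, no perturbation is needed. The method also applies to Pfaffian point processes and to mixtures of a fixed number of determinantal or Pfaffian processes. The algorithm returns the minors and not a matrix; the entries of the matrix cannot be recovered with an error linear in $\delta$.
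\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper concerns an inverse problem that arises in the study of finite determinantal point processes (DPPs). A random subset $Y$ of $[N]=\{1,\ldots,N\}$ is a DPP with kernel $K$ if, for every $S\subseteq[N]$, the probability $\PP(S\subseteq Y)$ equals the principal minor $\Delta_S(K)$; see \cite{KT} for background. These $2^N$ numbers depend on only $N^2$ parameters, so one expects a few of them to determine the rest. The \textit{principal minor assignment problem} (PMA) asks for an efficient reconstruction from few queries. In applications the minors are measured or estimated, and the reconstruction has to tolerate errors in them.

For exact data, a great deal is known. Rising, Kulesza, and Taskar \cite{RKT} gave a polynomial-time algorithm for symmetric matrices, and Griffin and Tsatsomeros \cite{GT} treated a class of dense matrices. Loewy \cite{Loewy}, building on \cite{HL}, showed that an irreducible matrix with no off-diagonal block $K_{S,\bar S}$ of rank one, $2\le|S|\le N-2$, is determined by its principal minors up to diagonal similarity and transposition. Chatterjee, Ghosh, Gurjar, and Raj \cite{CGGR} described the matrices with given principal minors in general. The strongest algorithmic result is due to Aravind, Chatterjee, Ghosh, Gurjar, Raj, and Saha \cite{ACGGRS}. From exact evaluations of $\det(K+Z)$, with $Z$ diagonal, they find a matrix with the principal minors of an arbitrary $K$ in randomized polynomial time. They pass to $(K+D)^{-1}$ for a random diagonal $D$, and show that its minors of order at most four suffice.

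Much less is known for approximate data. Urschel, Brunel, Moitra, and Rigollet \cite{UBMR} treated symmetric matrices whose nonzero off-diagonal entries have magnitude at least $\alpha$. Brunel and Urschel \cite{BU}, following \cite{Brunel}, treated real matrices with $|K_{i,j}|=|K_{j,i}|$. Besides $\alpha$, they assume lower bounds $\beta$ and $\gamma$ on certain signed sums of products of entries around four-cycles. Their algorithm recovers the matrix when the error $\delta$ in the minors satisfies
\begin{equation}\label{eqn:BU}
\delta<\alpha\min\{\alpha^{3\phi},\beta^{3\phi/2},\gamma\}/100,
\end{equation}
where $\phi$ is an invariant of the sparsity graph that can be as large as $N$ \cite[Theorem 3]{BU}. Noise-tolerant algorithms for other algebraic models likewise depend on condition numbers of the instance \cite{CGKMS}.

There is a common reason for such assumptions. The algorithms above must decide which entries vanish, which terms cancel, or which blocks have rank one. With noise, these decisions are reliable only if each quantity involved is either zero or far from zero. Rounding small quantities to zero does not settle the matter, because they may occupy many different scales, and whatever is discarded becomes additional noise for what is kept. In this work, we give an algorithm whose error depends on none of these quantities.

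\subsection{Our contributions}

Our main result is the following (Theorem \ref{thm:pma}). Let $K$ be any complex $N\times N$ matrix, and let $D$ be diagonal with independent entries uniform in $[-\sigma,\sigma]$. With probability at least $1-\theta$, the minors of $K+D$ of order at least $N-4$, given with arbitrary errors of size at most $\delta$, allow us to compute in polynomial time an estimate $\tilde\Delta_S$ of any requested minor with
$$\big|\tilde\Delta_S-\Delta_S(K+D)\big|\le\Big(\frac{N}{\sigma\theta}\Big)^{c(N-|S|)}\delta .$$
Here $c$ is an absolute constant. No symmetry, separation, or norm bound is assumed. The perturbation leaves the off-diagonal entries alone, and so it does not improve $\alpha$, $\beta$, $\gamma$, or the singular values of any block $K_{S,\bar S}$. Example \ref{ex:lower} shows that the perturbation cannot be dropped, and that for $\sigma\le1/N$ the worst-case bound is optimal up to the value of $c$, which we have not tried to optimize.

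In the query model of \cite{ACGGRS}, the algorithm can apply and undo the perturbation by itself. This gives stable recovery of the principal minors of every matrix (Theorem \ref{thm:blackbox}). We also show that, in a random external field, the correlation functions of order at most four of any DPP stably determine those of all orders (Theorem \ref{thm:field}). Without the field, the order needed can be $N$, even for exact data \cite{BU}. Both theorems hold, with a larger constant in place of four, for Pfaffian processes and for mixtures with a fixed number of components.

Unlike the algorithms of \cite{ACGGRS,BU}, ours does not output a matrix. It uses only the fact that the minors on any four indices satisfy a polynomial relation. In Section \ref{sec:relations} we set up these relations and state a regularity condition, and in Section \ref{sec:flat} we show that a random shift enforces it. Section \ref{sec:local} contains the main argument. There we select a derivative of the relation that matches the noise level, and prove that it can be solved for one minor with a Lipschitz constant that does not deteriorate near singular points. In Section \ref{sec:algorithm} we chain these local solutions together.

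Several ingredients have precedents. Relations among the minors of a $4\times4$ matrix were determined by Lin and Sturmfels \cite{LS}, and recurrences for the minors of generic matrices appear in \cite{KP,Leaf}. Diagonal shifts are used in \cite{ACGGRS,HL}, and shifting a polynomial to concentrate information in its low-order coefficients is the theme of \cite{ASS}. Our perturbation model is a form of smoothed analysis \cite{ST}. Recovering a polynomial from a differential equation by power series lifting, after differentiating the equation until it is nondegenerate, is the method of \cite{GKSS,Kopparty} for exact data. Finally, locating a cluster of $j$ roots by the $(j-1)$st derivative is a classical device in one variable; see \cite{GLSY}.

\subsection{Notation and Definitions}

For $S\subseteq[N]$, let $\bar S$ be its complement, $\one_S$ its indicator vector, and $z^S=\prod_{i\in S}z_i$. We write $|z|_\infty=\max_i|z_i|$ and $Z=\diag(z_1,\ldots,z_N)$. For a multi-index $\nu$, the coefficient of $z^\nu$ in a polynomial $h$ is $[z^\nu]h$. A polynomial is {\it multi-affine} if it has the form $f(z)=\sum_{S\subseteq[N]}c_Sz^S$. We let $\partial_Tf$ denote its derivative with respect to the variables $z_i$, $i\in T$, so that $c_T=\partial_Tf(0)$.

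For $K\in\CC^{N\times N}$, we write $\Delta_S(K)=\det(K_{i,j})_{i,j\in S}$, with $\Delta_\emptyset(K)=1$. For a skew-symmetric $K\in\CC^{2N\times2N}$, we let $\Pf_S(K)$ be the Pfaffian of the principal submatrix on the indices $2i-1,2i$, $i\in S$. A random set $Y$ is a {\it Pfaffian process} if $\PP(S\subseteq Y)=\Pf_S(K)$ for all $S$; see \cite{BR}. The matrix $J_z$ is block diagonal with blocks $\left(\begin{smallmatrix}0&z_i\\-z_i&0\end{smallmatrix}\right)$.

Unknown matrices have arbitrary complex entries. The numbers given to an algorithm have rational real and imaginary parts, and running time is measured in bit operations.

\section{Principal Minors and Local Relations}\label{sec:relations}

In this section, we state the questions of interest and isolate the one algebraic property of principal minors that we need. An algorithm first makes its queries, and must afterwards estimate any requested minor without asking further ones. If its error is at most $C\delta$ whenever the answers have error at most $\delta$, we say that it has {\it loss} $C$. We ask the following.

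\begin{enumerate}[(Q1)]
\item Is there a fixed list of polynomially many principal minors that determines the others with a loss independent of the matrix?
\item Can such a loss be achieved in polynomial time?
\item How small can the loss be?
\end{enumerate}

It is convenient to regard minors as coefficients. For an invertible matrix $A$ (skew-symmetric in the second line), the Laplace expansion and Jacobi's identity for complementary minors, together with their Pfaffian analogues, give
\begin{align}
\det(A+Z)&=\sum_T\Delta_{\bar T}(A)\,z^T=\det(A)\sum_T\Delta_T(A^{-1})\,z^T,\label{eqn:det}\\
\Pf(A+J_z)&=\sum_T\Pf_{\bar T}(A)\,z^T=\Pf(A)\sum_T\Pf_T(-A^{-1})\,z^T.\label{eqn:pf}
\end{align}
The first equality in each line also holds for singular $A$. We call a multi-affine polynomial {\it determinantal} if it is a limit of polynomials $b\det(K+Z)$ with $b\in\CC$, and {\it Pfaffian} if it is a limit of polynomials $b\Pf(K+J_z)$. Both classes are closed under shifts $f(z)\mapsto f(a+z)$. By Equations (\ref{eqn:det}) and (\ref{eqn:pf}), they contain $\sum_S\Delta_S(K)z^S$ and $\sum_S\Pf_S(K)z^S$, respectively, for every $K$.

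Fix an integer $d$ with $2\le d\le N$, and let $q=2^d$. For a multi-affine $f$ and a set $S\subseteq[N]$ of size $d$, define the {\it local vector}
$$y_S(z)=\big(\partial_Tf(z)\big)_{T\subseteq S}\in\CC^q.$$
We identify $S$ with $[d]$ in increasing order, and denote the coordinates of $\CC^q$ by $u_T$, $T\subseteq[d]$. The index $T=[d]$ is abbreviated to $*$. A {\it relation of order $d$} for $f$ is a nonzero polynomial $P(u)$ with integer coefficients such that $P(y_S(z))=0$ for all $S$ of size $d$ and all $z\in\CC^N$. A relation for $f$ is also a relation for every shift of $f$. We say that a polynomial is {\it graded} if the substitution $u_T\mapsto t_0t^Tu_T$ multiplies it by a monomial in $t_0,\ldots,t_d$.

\begin{proposition}\label{prop:relation}
There is a graded polynomial that is a relation of order four for all determinantal polynomials. If $2^d>m(2d^2-d+1)$, there is a graded polynomial that is a relation of order $d$ for all sums of $m$ determinantal or Pfaffian polynomials. Neither depends on $N$.
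\end{proposition}

\begin{proof}
Let $X$ be the set of vectors $(b\,\Delta_T(B))_{T\subseteq[4]}$ with $b\in\CC$ and $B\in\CC^{4\times4}$. For a dense set of $B$, a diagonal similarity makes $B_{1,2}=B_{1,3}=B_{1,4}=1$, which leaves $14$ parameters. Any $16$ integer polynomials in $14$ variables are algebraically dependent over $\mathbb Q$, so some nonzero integer polynomial $P$ vanishes on $X$. Scaling $b$ and the rows of $B$ shows that $X$ is invariant under $u_T\mapsto t_0t^Tu_T$. We may therefore replace $P$ by one of its nonzero graded components. Now let $f=b\det(K+Z)$. At any $z$ where $A=K+Z$ is invertible, Equation (\ref{eqn:det}) gives $\partial_Tf(z)=f(z)\Delta_T(A^{-1})$, and so $y_S(z)\in X$. By continuity, $P(y_S(z))=0$ for all $z$ and all determinantal $f$.

For the second claim, let $X$ be the set of sums of $m$ vectors $(b\Pf_T(B))_{T\subseteq[d]}$, with $B$ skew-symmetric of order $2d$. This set has $m(2d^2-d+1)$ parameters and the same invariance, so a nonzero graded integer polynomial vanishes on it. We have $\Delta_T(B)=\Pf_T(B')$, where $B'_{2i-1,2j}=-B'_{2j,2i-1}=B_{i,j}$ and the other entries of $B'$ are zero. The claim now follows as before from Equations (\ref{eqn:det}) and (\ref{eqn:pf}).
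\end{proof}

From now on, $P$ is a fixed relation of order $d$ and degree $p\ge1$ for $f$. We would like to solve $P=0$ for $u_*$ in terms of the other coordinates. This is unstable or impossible when $y_S$ lies near a singular point of the hypersurface $P=0$, and we will use derivatives of $P$ instead. Let
$$\nabla_T=\frac{\partial}{\partial u_T},\qquad E_i=\sum_{T\subseteq[d]\setminus\{i\}}u_{T\cup\{i\}}\nabla_T\quad(i\in[d]).$$
The derivations $E_i$ commute, and $E_i^{p+1}$ annihilates all polynomials of degree at most $p$. We write $E^\nu=E_1^{\nu_1}\cdots E_d^{\nu_d}$. If $s_i$ is the $i$th element of $S$, then, since $f$ is multi-affine,
\begin{equation}\label{eqn:chain}
\frac{\partial}{\partial z_{s_i}}\,Q(y_S(z))=(E_iQ)(y_S(z))
\end{equation}
for every polynomial $Q$. Directly from the definition, we also have
\begin{equation}\label{eqn:comm}
\nabla_T=\nabla_{T\cup\{i\}}E_i-E_i\nabla_{T\cup\{i\}}\qquad\text{for }i\notin T.
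\end{equation}
Define finite sets of integer polynomials by
$$\cQ_0=\{E^\nu P\},\qquad\cQ_{j+1}=\{E^\nu\nabla_TQ\;:\;Q\in\cQ_j,\ T\subseteq[d]\},$$
where $\nu$ ranges over all multi-indices, and let $\cQ$ be their union. Each $\cQ_j$ is closed under the $E_i$ and consists of polynomials of degree at most $p-j$. The set $\cQ_p$ contains a nonzero constant, and $\cQ_j=\{0\}$ for $j>p$. By Equation (\ref{eqn:chain}), all members of $\cQ_0$ vanish at every $y_S(z)$.

The {\it test polynomials} of $f$ are $f$ itself and the polynomials $z\mapsto Q(y_S(z))$, for $Q\in\cQ$ and $|S|=d$. There are at most $L=1+|\cQ|N^d$ of them, and each has degree at most $p$ in every variable. For $R\ge1$, we say that a polynomial $h$ is {\it $R$-flat} if
$$\big|[z^\nu]h\big|\le R^{|\nu|}\,|h(0)|\qquad\text{for every multi-index }\nu.$$
We call $f$ {\it $R$-regular} if it satisfies the following condition.

\begin{condition}\label{cond:regular}
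Every test polynomial of $f$ is $R$-flat.
\end{condition}

Condition \ref{cond:regular} is not a separation assumption. A test polynomial may vanish identically, or be nonzero and arbitrarily small. It is only forbidden to be much smaller at the origin than it is nearby. This is a property of the base point, and moving the base point enforces it.

\section{Properties of Flat Polynomials}\label{sec:flat}

In this section, we show that a random shift of any polynomial is flat, with a parameter that is polynomial in $N$ and independent of the coefficients. We first record that a flat polynomial is nearly constant near the origin.

\begin{lemma}\label{lm:constant}
Let $h$ be an $R$-flat polynomial in $N$ variables, and let $b\in\CC^N$ satisfy $|b|_\infty\le1/(4NR)$. Then $|h(b)-h(0)|\le|h(0)|/3$, and $h(b+z)$ is $3R$-flat.
\end{lemma}

\begin{proof}
We have $(1-\frac1{4N})^{-N}\le4/3$. Therefore,
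$$|h(b)-h(0)|\le|h(0)|\sum_{\nu\ne0}(4N)^{-|\nu|}\le|h(0)|/3.$$
For $\nu\ne0$, the binomial theorem gives
\begin{align*}
\big|[z^\nu]h(b+z)\big|&\le|h(0)|\,R^{|\nu|}\prod_{i=1}^N\sum_{n\ge0}\binom{\nu_i+n}{n}(4N)^{-n}\\
&=|h(0)|\,R^{|\nu|}\Big(1-\frac1{4N}\Big)^{-|\nu|-N}\le2\,(4R/3)^{|\nu|}|h(b)|,
\end{align*}
which is at most $(3R)^{|\nu|}|h(b)|$.
\end{proof}

Next, we need an elementary small-ball estimate, in the spirit of \cite{CW}, whose exponent depends on the degree in each variable and not on the total degree. Let $\|g\|$ denote the largest modulus of a coefficient of $g$.

\begin{lemma}\label{lm:moment}
Let $g\ne0$ be a complex polynomial in $n$ variables, of degree at most $p$ in each, and let $a$ be uniform in $[-1,1]^n$. Then
$$\EE\,\big(\|g\|/|g(a)|\big)^{1/(2p)}\le4^n.$$
\end{lemma}

\begin{proof}
Suppose first that $n=1$, and let $\zeta_1,\ldots,\zeta_k$, $k\le p$, be the roots of $g$. Since $1+|\zeta_j|\le2+|a-\zeta_j|$,
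$$\frac{\|g\|}{|g(a)|}\le\prod_{j=1}^k\frac{1+|\zeta_j|}{|a-\zeta_j|}\le\prod_{j=1}^k\Big(1+\frac2{|a-\zeta_j|}\Big).$$
For every $\zeta\in\CC$ we have $\EE|a-\zeta|^{-1/2}\le2$. The square root of each factor thus has mean at most $1+2\sqrt2<4$, and H\"older's inequality gives the claim.

For $n>1$, write $g=\sum_jg_j(z_1,\ldots,z_{n-1})z_n^j$, and choose $j$ with $\|g_j\|=\|g\|$. By the case $n=1$, the mean of $|g(a)|^{-1/(2p)}$ over $a_n$ is at most $4|g_j(a_1,\ldots,a_{n-1})|^{-1/(2p)}$. The result follows by induction.
\end{proof}

\begin{proposition}\label{prop:shift}
Let $\sigma,\theta\in(0,1]$, let $a$ be uniform in $[-\sigma,\sigma]^N$, and let
$$R\ge\sigma^{-1}(16NL/\theta)^{2p}.$$
Then $f(a+z)$ is $R$-regular with probability at least $1-\theta$.
\end{proposition}

\begin{proof}
The test polynomials of $f(a+z)$ are the shifts of those of $f$. It suffices to show that, for a fixed $h\ne0$ of degree at most $p$ in each variable, $h(a+z)$ fails to be $R$-flat with probability at most $\theta/L$. Rescaling the variables, we may assume that $\sigma=1$.

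Fix a set $U\subseteq[N]$ of size $n\ge1$, and condition on the coordinates of $a$ outside $U$. Substituting them in $h$ gives a polynomial $g$ in $n$ variables, which is almost surely nonzero. If $\nu$ has support $U$, then
$$\big|[z^\nu]h(a+z)\big|\le\|g\|\prod_{i\in U}\sum_{k=0}^p\binom k{\nu_i}\le2^{(p+1)n}\|g\|.$$
Because $|\nu|\ge n$, flatness can fail at such a $\nu$ only if $\|g\|/|h(a)|>(R/2^{p+1})^n$. By Lemma \ref{lm:moment} and Markov's inequality, this event has probability at most
$$\big(8R^{-1/(2p)}\big)^n\le\Big(\frac\theta{2NL}\Big)^n.$$
Summing over nonempty $U$ gives $(1+\frac\theta{2NL})^N-1\le\theta/L$.
\end{proof}

\section{Identifying a Minor using a Local Relation}\label{sec:local}

In this section, we show that the coordinate $u_*$ of a local vector can be computed stably from the other coordinates. Throughout, $f$ is $R$-regular for an integer $R$, the set $S$ of size $d$ is fixed, and $y(z)=y_S(z)$. We define
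\begin{equation}\label{eqn:constants}
M=(2pR)^{d(p+1)},\qquad G=(32qM)^2,\qquad\Gamma=G^{p+1}.
\end{equation}
For fixed $P$, all three are bounded by a fixed power of $2R$.

There are two obstacles. The equation may be nearly independent of $u_*$, and it may have several nearby roots. The following lemma removes the first obstacle for all orders of differentiation at once.

\begin{lemma}\label{lm:transverse}
For every $j\ge1$,
$$\max_{Q\in\cQ_j}|Q(y(0))|\le M\max_{Q\in\cQ_{j-1}}|\nabla_*Q(y(0))|.$$
\end{lemma}

\begin{proof}
By Equation (\ref{eqn:chain}) and Condition \ref{cond:regular}, every $Q'\in\cQ$ satisfies
\begin{equation}\label{eqn:E_bound}
|E^\nu Q'(y(0))|\le\nu!\,R^{|\nu|}\,|Q'(y(0))|.
\end{equation}
Let $m_T=\max_{Q\in\cQ_{j-1}}|\nabla_TQ(y(0))|$. For $i\notin T$ and $Q\in\cQ_{j-1}$, Equation (\ref{eqn:comm}) gives
$$\nabla_TQ=\nabla_{T\cup\{i\}}(E_iQ)-E_i(\nabla_{T\cup\{i\}}Q).$$
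At $y(0)$, the first term has modulus at most $m_{T\cup\{i\}}$, as $E_iQ\in\cQ_{j-1}$. The second has modulus at most $R\,m_{T\cup\{i\}}$, by Inequality (\ref{eqn:E_bound}). Hence $m_T\le2R\,m_{T\cup\{i\}}$, and so $m_T\le(2R)^dm_*$ for all $T$. A nonzero member of $\cQ_j$ has the form $E^\nu\nabla_TQ$ with $Q\in\cQ_{j-1}$ and all $\nu_i\le p$. By Inequality (\ref{eqn:E_bound}), its value at $y(0)$ has modulus at most $(pR)^{dp}(2R)^dm_*\le Mm_*$.
\end{proof}

To handle the second obstacle, we differentiate $P$ according to its apparent multiplicity at a scale slightly above the noise. Suppose that we are given $\hat y\in\CC^q$ and $\delta>0$ with $|\hat y-y(0)|_\infty\le\delta$. Let
$$\mu_j=\max_{Q\in\cQ_j}|Q(\hat y)|,$$
and, for $n=1,\ldots,p+1$, let $j(n)$ be the largest $j$ that maximizes $\mu_j(G^n\delta)^j$. The maximum is positive, since $\mu_p>0$.

We will repeatedly use the following consequence of Taylor's formula. The partial derivatives of order $k$ of a polynomial $Q\in\cQ_l$ lie in $\cQ_{l+k}$. Therefore, the part of $Q(u+w)$ that is homogeneous of degree $k$ in $w$ has modulus at most
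\begin{equation}\label{eqn:taylor}
\frac{(q|w|_\infty)^k}{k!}\max_{Q'\in\cQ_{l+k}}|Q'(u)|.
\end{equation}

\begin{lemma}\label{lm:gap}
There is an $n\le p$ with $j(n)=j(n+1)\ge1$.
\end{lemma}

\begin{proof}
Every $Q\in\cQ_0$ vanishes at $y(0)$. Expanding about $\hat y$ and using (\ref{eqn:taylor}), we obtain, for any $\rho\ge G\delta$,
$$\mu_0\le\sum_{k\ge1}\frac{(q\delta)^k}{k!}\mu_k\le\big(\exp(q/G)-1\big)\max_k\mu_k\rho^k<\max_k\mu_k\rho^k.$$
Thus $1\le j(n)\le p$ for every $n$. If $j$ maximizes $\mu_j\rho^j$ and $j'$ maximizes $\mu_j(G\rho)^j$, then multiplying the two inequalities that compare $j$ and $j'$ gives $G^{j'}\ge G^j$. So $j(1),\ldots,j(p+1)$ is a nondecreasing sequence in $[p]$, and two consecutive terms are equal.
\end{proof}

Take the least such $n$, and let $j=j(n)$, $\mu=\mu_j>0$, $\rho=G^n\delta$, and $\tau=G\rho$. Maximality at the scales $\rho$ and $\tau$ gives
\begin{equation}\label{eqn:gap}
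\mu_{j-1}\le\mu\rho\qquad\text{and}\qquad\mu_l\le\mu\,\tau^{j-l}\quad\text{for all }l\ge j.
\end{equation}
The {\it selected polynomial} is a member $Q$ of $\cQ_{j-1}$ that maximizes $|\nabla_*Q(\hat y)|$. It is computed from $\hat y$, $\delta$, and $R$ with a constant number of arithmetic operations and comparisons. It need not be a relation for $f$. Nevertheless, its level set through $\hat y$ stays close to $y(z)$.

\begin{lemma}\label{lm:solve}
The selected polynomial $Q$ satisfies $\nabla_*Q(\hat y)\ne0$. Moreover, there is a number $\eta$, with $2\delta<\eta\le\Gamma\delta$, that has the following property. Let $z\in\CC^N$ satisfy $|z|_\infty\le1/(4NR)$, and let the numbers $u_T$, $T\ne[d]$, be within $2\delta$ of the corresponding coordinates of $y(z)$. Then the equation
$$Q(u)=Q(\hat y)$$
has exactly one root $u_*$, counted with multiplicity, in the disc $|u_*-\partial_Sf(z)|<\eta$.
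\end{lemma}

\begin{proof}
We transfer the estimates (\ref{eqn:gap}) from $\hat y$ to $y(0)$ and then to $y(z)$, and finally apply Rouch\'e's theorem.

First, let $Q'\in\cQ_l$ with $l\ge j-1$. By (\ref{eqn:taylor}) and (\ref{eqn:gap}),
\begin{equation}\label{eqn:transfer}
|Q'(y(0))-Q'(\hat y)|\le\big(\exp(q\delta/\tau)-1\big)\mu\,\tau^{j-l}\le\frac{2q\delta}\tau\,\mu\,\tau^{j-l},
\end{equation}
where $2q\delta/\tau\le2q/G^2\le1/(16M)$. In particular, the value of each member of $\cQ_j$ changes by at most $\mu/(16M)$, and one of them has modulus at least $\mu/2$ at $y(0)$. By Lemma \ref{lm:transverse}, some $Q'\in\cQ_{j-1}$ has $|\nabla_*Q'(y(0))|\ge\mu/(2M)$. Since $\nabla_*Q'$ and $\nabla_*Q$ lie in $\cQ_j$, the choice of $Q$ gives
$$|\nabla_*Q(\hat y)|\ge|\nabla_*Q'(\hat y)|\ge\frac{7\mu}{16M}\qquad\text{and}\qquad|\nabla_*Q(y(0))|\ge\frac{3\mu}{8M}.$$
This proves the first claim.

Next, by Condition \ref{cond:regular} and Lemma \ref{lm:constant}, the value of any member of $\cQ$ changes by at most one third of its modulus between $y(0)$ and $y(z)$. Together with (\ref{eqn:gap}) and (\ref{eqn:transfer}), this gives
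\begin{align}
|\nabla_*Q(y(z))|&\ge\mu/(4M),\label{eqn:est1}\\
|Q'(y(z))|&\le2\mu\,\tau^{j-l}\qquad\text{for }Q'\in\cQ_l,\ l\ge j,\label{eqn:est2}\\
|Q(y(z))-Q(\hat y)|&\le\tfrac13(\mu\rho+2q\delta\mu)+2q\delta\mu\le\mu\rho,\label{eqn:est3}
\end{align}
where the last inequality uses $4q\delta\le\rho$.

Finally, set $\eta=16M\rho$, so that $2\delta<\eta\le16MG^p\delta\le\Gamma\delta$ and $q\eta\le\tau$. Write $u=y(z)+w$, and suppose that $|w_*|=\eta$. We expand $Q$ about $y(z)$, bounding the constant term by (\ref{eqn:est3}) and the other terms by (\ref{eqn:taylor}) and (\ref{eqn:est2}):
\begin{align*}
\big|Q(u)-Q(\hat y)-\nabla_*Q(y(z))\,w_*\big|&\le\mu\rho+4q\delta\mu+2\mu\tau\sum_{k\ge2}\frac{(q\eta/\tau)^k}{k!}\\
&\le2\mu\rho+\frac{2\mu q^2\eta^2}\tau=\Big(2+\frac{512q^2M^2}G\Big)\mu\rho<3\mu\rho.
\end{align*}
On the other hand, $|\nabla_*Q(y(z))\,w_*|\ge4\mu\rho$ by (\ref{eqn:est1}). By Rouch\'e's theorem, $Q(u)-Q(\hat y)$ has as many zeros in $|w_*|<\eta$ as the linear function $\nabla_*Q(y(z))\,w_*$, namely one.
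\end{proof}

\section{Efficiently Recovering All Principal Minors}\label{sec:algorithm}

We now combine the local solutions of Section \ref{sec:local}. In Subsection \ref{sub:extend} we describe an algorithm that recovers a regular polynomial from its approximate coefficients of order at most $d$. In Subsection \ref{sub:process} we apply it to generating polynomials and point processes, and in Subsection \ref{sub:pma} we answer (Q1)--(Q3).

\subsection{An Efficient Algorithm}\label{sub:extend}

The algorithm, which we call \textsc{Extend}, receives an integer $R$, a noise level $\delta>0$, approximate coefficients $(\hat c_T)_{|T|\le d}$, and a direction $v\in\CC^N$ with $|v|_\infty\le1$. It approximates the univariate polynomial $f(xv)$ by releasing the variables one at a time. For $0\le t\le N$ and $T\subseteq\{t+1,\ldots,N\}$, let
$$f_{t,T}(x)=\partial_Tf(xv_1,\ldots,xv_t,0,\ldots,0).$$
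Then $f_{0,T}=c_T$ and $f_{N,\emptyset}=f(xv)$. Since $f$ is multi-affine,
\begin{equation}\label{eqn:release}
f_{t,T}=f_{t-1,T}+xv_t\,f_{t-1,T\cup\{t\}}.
\end{equation}
This recurrence calls for larger and larger sets, and the selected polynomials allow us to stop at size $d$. We compute formal power series $F_{t,T}(x)$, with constant term $\hat c_T$, in three steps. \\

\noindent{\bf Step 1:} Select a polynomial for every set of size $d$. \\

\begin{adjustwidth}{1.5em}{0pt}
For each $S\subseteq[N]$ with $|S|=d$, let $\hat y_S=(\hat c_T)_{T\subseteq S}$, and let $Q_S$ be the polynomial selected from $\hat y_S$ in Section \ref{sec:local}. Set $F_{0,T}=\hat c_T$ for all $|T|<d$. \\
\end{adjustwidth}

\noindent{\bf Step 2:} For $t=1,\ldots,N$, release the variable $z_t$. \\

\begin{adjustwidth}{1.5em}{0pt}
For each $S$ of size $d$ with least element $t$, let $F_{t-1,S}$ be the power series with constant term $\hat c_S$ that satisfies
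\begin{equation}\label{eqn:level}
Q_S\big((F_{t-1,T})_{T\subseteq S}\big)=Q_S(\hat y_S).
\end{equation}
It exists and is unique because $\nabla_*Q_S(\hat y_S)\ne0$, and its coefficients are found one at a time by dividing by this number. Then, for all $T\subseteq\{t+1,\ldots,N\}$ with $|T|<d$, set
$$F_{t,T}=F_{t-1,T}+xv_t\,F_{t-1,T\cup\{t\}}.$$
\end{adjustwidth}

\noindent{\bf Step 3:} Output the coefficients of $x^0,\ldots,x^N$ in $F_{N,\emptyset}$. \\

\begin{adjustwidth}{1.5em}{0pt}
These depend only on the coefficients of degree at most $N$ of the earlier series, so all computations are carried out modulo $x^{N+1}$. \\
\end{adjustwidth}

Solving Equation (\ref{eqn:level}) may increase the error from $2\delta$ to $\Gamma\delta$. However, the solution is then multiplied by $x$, and on a small disc this keeps the errors from compounding. We have the following guarantee.

\begin{theorem}\label{thm:extend}
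Fix a polynomial $P$, and let $f=\sum_Sc_Sz^S$ be an $R$-regular multi-affine polynomial for which $P$ is a relation of order $d$. Suppose that $|\hat c_T-c_T|\le\delta$ for all $|T|\le d$. Then the output of \textsc{Extend} satisfies
$$\big|[x^\ell]F_{N,\emptyset}-[x^\ell]f(xv)\big|\le2\,(N\Gamma)^\ell\,\delta\qquad\text{for }0\le\ell\le N,$$
with $\Gamma$ as in (\ref{eqn:constants}). In particular, the choice $v=\one_S$ and $\ell=|S|$ gives $c_S$ to within $2(N\Gamma)^{|S|}\delta$. The algorithm is deterministic and runs in time polynomial in $N$ and the length of its input.
\end{theorem}

\begin{proof}
Let $r=1/(N\Gamma)$. We show by induction on $t$ that every $F_{t,T}$ with $|T|<d$ converges on the disc $|x|<r$, and satisfies
\begin{equation}\label{eqn:induction}
|F_{t,T}(x)-f_{t,T}(x)|\le(1+t/N)\,\delta
\end{equation}
there. For $t=0$, this is our assumption on the input.

Suppose that the claim holds for $t-1$, and let $S$ have size $d$ and least element $t$. For $|x|<r$, the point $z=(xv_1,\ldots,xv_{t-1},0,\ldots,0)$ has $|z|_\infty\le1/(4NR)$, and $y_S(z)=(f_{t-1,T}(x))_{T\subseteq S}$. We may thus apply Lemma \ref{lm:solve} with $u_T=F_{t-1,T}(x)$ for $T\subsetneq S$. It gives a unique root $W(x)$ with $|W(x)-f_{t-1,S}(x)|<\eta$, where $\eta$ does not depend on $x$. This root is simple, so $W$ is holomorphic on $|x|<r$ by the implicit function theorem and uniqueness. At $x=0$, the number $\hat c_S$ is a root within $\delta<\eta$ of $c_S$, and hence $W(0)=\hat c_S$. The Taylor series of $W$ is therefore $F_{t-1,S}$.

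It follows that $|F_{t-1,T\cup\{t\}}-f_{t-1,T\cup\{t\}}|\le\Gamma\delta$ on the disc when $|T|=d-1$, and the same bound holds for smaller $T$ by the induction hypothesis. By Equation (\ref{eqn:release}), the error of $F_{t,T}$ exceeds that of $F_{t-1,T}$ by at most $r\Gamma\delta=\delta/N$. This proves (\ref{eqn:induction}).

Thus $|F_{N,\emptyset}(x)-f(xv)|\le2\delta$ for $|x|<r$, and Cauchy's estimate gives the bound on the coefficients. The coefficient of $x^{|S|}$ in $f(x\one_S)$ is $c_S$. The algorithm computes $O(N^d)$ truncated series, each with polynomially many arithmetic operations. In Appendix \ref{sec:app} we verify that all the numbers involved have polynomial length.
\end{proof}

\subsection{Generating Polynomials and Point Processes}\label{sub:process}

If we can evaluate $f$ approximately, then we can choose the base point ourselves, and no regularity assumption is needed.

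\begin{theorem}\label{thm:blackbox}
Fix a polynomial $P$. There are a constant $c$ and a randomized polynomial-time algorithm with the following property. Let $f$ be any multi-affine polynomial for which $P$ is a relation of order $d$, let $\theta\in(0,1]$ and $\delta>0$, and suppose that $f$ can be evaluated on $[0,1]^N$ with error at most $\delta$. The algorithm makes $O(N^d)$ non-adaptive queries. With probability at least $1-\theta$, it can afterwards compute every coefficient of $f$ to within $(N/\theta)^{cN}\delta$.
\end{theorem}

\begin{proof}
Let $R=\lceil4(16NL/\theta)^{2p}\rceil$, and let $a'$ be uniform in $[0,1/2]^N$. By Proposition \ref{prop:shift}, applied to a shift of $f$ with $\sigma=1/4$, the polynomial $f(a'+z)$ is $R$-regular with probability at least $1-\theta$. Round $a'$ down to the coarsest dyadic grid of mesh at most $1/(4NR)$. The resulting point $a$ is uniform on a finite grid, and the algorithm samples it directly. By Lemma \ref{lm:constant}, $f(a+z)$ is $3R$-regular with probability at least $1-\theta$.

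The algorithm queries the points $a+\one_U/2$, $|U|\le d$. The identity
$$\partial_Tf(a)=2^{|T|}\sum_{U\subseteq T}(-1)^{|T\setminus U|}f(a+\one_U/2)$$
gives the coefficients of order at most $d$ of $f(a+z)$ to within $4^d\delta$. For $b\in[0,1]^N$, we run \textsc{Extend} with $v=b-a$ and add up the outputs. By Theorem \ref{thm:extend}, this gives $f(b)$ to within $(N/\theta)^{O(N)}\delta$. Finally, $c_\emptyset=f(0)$, and for $\ell=|S|\ge1$,
$$c_S=\frac{\ell^\ell}{\ell!}\sum_{k=0}^\ell(-1)^{\ell-k}\binom\ell kf\Big(\frac k\ell\one_S\Big).$$
This formula multiplies the error by at most $(2e)^N$.
\end{proof}

Taking $f=\det(K+Z)$, we recover the principal minors of every matrix $K$ from $O(N^4)$ approximate evaluations. For a random set $Y\subseteq[N]$, we may take its generating polynomial
\begin{equation}\label{eqn:pgf}
f(z)=\sum_S\PP(Y=S)\,z^S=\sum_S\PP(S\subseteq Y)\prod_{i\in S}(z_i-1).
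\end{equation}
If $Y$ is a mixture of $m$ determinantal or Pfaffian processes, then $f$ has a relation by Proposition \ref{prop:relation}. So Theorem \ref{thm:blackbox} recovers the law of $Y$, with no assumption on the mixing weights or on the distances between the components.

We next turn to correlation functions of low order. For $\lambda\in(0,\infty)^N$, the process $Y$ in the {\it external field} $\lambda$ is the random set $Y^\lambda$ with $\PP(Y^\lambda=S)$ proportional to $\lambda^S\,\PP(Y=S)$.

\begin{theorem}\label{thm:field}
Let $Y$ be a DPP and $d=4$, or let $Y$ be a mixture of $m$ determinantal or Pfaffian processes and $2^d>m(2d^2-d+1)$. Let $N\ge d$, $\sigma\in(0,1/2]$, and $\theta\in(0,1]$, and let $\lambda$ be uniform in $[1-\sigma,1+\sigma]^N$. With probability at least $1-\theta$, the following holds for every $\delta>0$. Given the numbers $\PP(T\subseteq Y^\lambda)$, $|T|\le d$, with error at most $\delta$, and without knowing $\lambda$, one can compute any $\PP(S\subseteq Y^\lambda)$ in polynomial time with error at most
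$$\Big(\frac N{\sigma\theta}\Big)^{c|S|}\delta,$$
where $c$ depends only on $d$ and $m$.
\end{theorem}

\begin{proof}
Let $f$ be as in Equation (\ref{eqn:pgf}), and let $P$ be the graded relation of Proposition \ref{prop:relation}. By Proposition \ref{prop:shift}, $f(\lambda+z)$ is $R$-regular with probability at least $1-\theta$, where $R=\lceil\sigma^{-1}(16NL/\theta)^{2p}\rceil$. Consider
$$g(z)=\frac{f(\lambda_1+\lambda_1z_1,\ldots,\lambda_N+\lambda_Nz_N)}{f(\lambda)}=\sum_S\PP(S\subseteq Y^\lambda)\,z^S.$$
The operators $\nabla_T$ and $E_i$ map graded polynomials to graded polynomials, so every member of $\cQ$ is graded. Each test polynomial of $g$ is therefore a constant multiple of the corresponding test polynomial of $f(\lambda+z)$, with $z_i$ replaced by $\lambda_iz_i$. Hence $P$ is a relation for $g$, and $g$ is $2R$-regular. For $S\ne\emptyset$ the result follows from Theorem \ref{thm:extend}, and for $S=\emptyset$ it is trivial.
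\end{proof}

For a single set $S$ with $|S|\ge d$, chosen in advance, we can condition on the field outside $S$ and apply the same proof to the remaining $|S|$ variables. The loss is then $(|S|/\sigma\theta)^{c|S|}$, independent of $N$.

\subsection{Principal Minors with Noise}\label{sub:pma}

We return to the oracle of \cite{BU}, which supplies approximate principal minors and nothing else. The following theorem answers (Q1) and (Q2) for every choice of off-diagonal entries and most choices of diagonal.

\begin{theorem}\label{thm:pma}
There are an absolute constant $c$ and a deterministic polynomial-time algorithm with the following property. Let $K\in\CC^{N\times N}$, $N\ge4$, be arbitrary, let $\sigma,\theta\in(0,1]$, and let $D$ be diagonal with independent entries uniform in $[-\sigma,\sigma]$. With probability at least $1-\theta$ over $D$, the following holds for every $\delta>0$ and every list $(\hat\Delta_T)_{|T|\ge N-4}$ with $|\hat\Delta_T-\Delta_T(K+D)|\le\delta$. Given this list, the numbers $\delta,\sigma,\theta$, and any $S\subseteq[N]$, the algorithm outputs $\tilde\Delta_S$ with
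$$\big|\tilde\Delta_S-\Delta_S(K+D)\big|\le\Big(\frac N{\sigma\theta}\Big)^{c(N-|S|)}\delta.$$
\end{theorem}

\begin{proof}
By Proposition \ref{prop:relation}, $\det(K+Z)$ has a relation of order four that depends on neither $K$ nor $N$. By Proposition \ref{prop:shift}, its shift
$$\det(K+D+Z)=\sum_T\Delta_{\bar T}(K+D)\,z^T$$
is $R$-regular with probability at least $1-\theta$, for $R=\lceil\sigma^{-1}(16NL/\theta)^{2p}\rceil$. This event does not depend on $\delta$ or on the errors. For $S=[N]$, we output $\hat\Delta_S$. Otherwise, we run \textsc{Extend} with $\hat c_T=\hat\Delta_{\bar T}$ and $v=\one_{\bar S}$. By Theorem \ref{thm:extend}, the error is at most $2(N\Gamma)^{N-|S|}\delta$, and $2N\Gamma\le(N/\sigma\theta)^c$ for an absolute constant $c$.
\end{proof}

Thus, answers that are accurate to $O(N\log(N/\sigma\theta))+\log_2(1/\varepsilon)$ binary places give all principal minors to within $\varepsilon$. The number of places required by (\ref{eqn:BU}) is unbounded for fixed $N$ and $\varepsilon$, as $\alpha$, $\beta$, or $\gamma$ tends to zero.

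No analogue of Theorem \ref{thm:pma} holds for the entries. In \cite[Example 1]{BU}, two matrices have principal minors that differ only in order $N$, by $4\alpha^N$, while any output is at distance at least $\alpha$ from the equivalence class of one of them. Adding $D$ to both matrices changes neither fact, so the entries can be in error by about $\delta^{1/N}$. We make no claim here about computing some matrix whose minors are close to those of $K+D$.

The last example answers (Q3) for $\sigma\le1/N$. It shows that neither adaptive queries nor unlimited computation can improve the loss in Theorem \ref{thm:pma}, apart from the constant in the exponent.

\begin{example}\label{ex:lower}
Let $N$ be divisible by four, let $D=\diag(a)$ be as in Theorem \ref{thm:pma}, and let $\delta=\sigma^{N/4}$. For $U\subseteq[N]$ of size $N/2$, let $K^U$ be the adjacency matrix of a directed cycle with vertex set $U$. Then
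$$\Delta_S(K^U+D)=\begin{cases}a^S-a^{S\setminus U}&\text{if }U\subseteq S,\\a^S&\text{otherwise.}\end{cases}$$
Call $S$ {\it revealing} if $U\subseteq S$ and $|S|<3N/4$. For every other $S$, the number $a^S=\Delta_S(D)$ is within $\delta$ of $\Delta_S(K^U+D)$, and we let the oracle for $K^U$ return it. If $U$ is uniformly random, a fixed $S$ is revealing with probability at most $(3/4)^{N/2}$.

Consider any algorithm, possibly randomized and even given $D$, that makes at most $\frac14(4/3)^{N/2}$ queries. Run it on $K=0$ with exact answers. With probability at least $3/4$ over $U$, none of its queries is revealing, and it behaves identically on $K^U$. The true values of $\Delta_U$ in the two cases differ by one. Hence, for $K=0$ or for some $K^U$, with probability at least $3/8$ the algorithm has error at least
$$\tfrac12=\tfrac12\,\sigma^{-N/4}\,\delta$$
on some minor. For $\sigma\le1/N$ and $\theta=1/4$, Theorem \ref{thm:pma} gives error at most $\sigma^{-3cN}\delta$. The same argument with $\sigma=\delta=0$ shows that, without a perturbation, exponentially many principal minors are needed even when they are exact.
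\end{example}

\appendix
\section{The Bit Complexity of the Extend Algorithm}\label{sec:app}

We complete the proof of Theorem \ref{thm:extend} by bounding the moduli and the denominators of the coefficients that the algorithm computes.

Since $f$ is $R$-flat, $|c_S|\le R^N(|\hat c_\emptyset|+\delta)$ for all $S$. The coefficients of each $f_{t,T}$ thus have modulus at most $(2R)^N(|\hat c_\emptyset|+\delta)$. In the proof of Theorem \ref{thm:extend} we saw that every computed series, including those with $|T|=d$, is within $\Gamma\delta$ of $f_{t,T}$ on the disc $|x|<1/(N\Gamma)$. By Cauchy's estimate, its coefficients of degree at most $N$ differ from those of $f_{t,T}$ by at most $\Gamma\delta(N\Gamma)^N$. This bounds the moduli.

Let $\mathcal O=\ZZ[\sqrt{-1}]$, and let $B$ be a common denominator of the numbers $\hat c_T$ and $v_t$. For $|S|=d$, the polynomial
$$H_S(w)=B^p\big(Q_S(\hat y_S+w)-Q_S(\hat y_S)\big)$$
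has coefficients in $\mathcal O$ and no constant term. Let $\kappa_S\ne0$ be its coefficient of $w_*$, and let $\Lambda=\prod_S\kappa_S$. Both $B$ and $\Lambda$ have polynomial length. Substitute $x=B^2\Lambda^2\xi$. We claim that
\begin{equation}\label{eqn:integral}
F_{t,T}-\hat c_T\in\Lambda^2\xi\,\mathcal O[[\xi]]\qquad\text{whenever }|T|<d.
\end{equation}
This is clear for $t=0$, so assume it for $t-1$. Equation (\ref{eqn:level}) reads $H_S(w)=0$, with $w_T=F_{t-1,T}-\hat c_T$. Write $w_T=\Lambda^2w'_T$ for $T\subsetneq S$ and $w_*=\kappa_Sw'_*$, and divide the equation by $\kappa_S^2$. The result expresses $w'_*$ as a polynomial in $w'$ with coefficients in $\mathcal O$, in which neither the constant monomial nor the monomial $w'_*$ appears. Comparing coefficients of $\xi$ in increasing order gives $w'_*\in\xi\,\mathcal O[[\xi]]$. Therefore $BF_{t-1,T\cup\{t\}}\in\mathcal O[[\xi]]$ for every $T$ used in Step 2, and
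$$xv_t\,F_{t-1,T\cup\{t\}}=\Lambda^2\xi\,(Bv_t)\,(BF_{t-1,T\cup\{t\}})\in\Lambda^2\xi\,\mathcal O[[\xi]].$$
This proves (\ref{eqn:integral}) for $t$.

It follows that every computed coefficient lies in $\mathcal O$ after multiplication by $B(B^2\Lambda^2)^N$, and so has polynomial length. Each coefficient is obtained from earlier ones by a constant number of sums and products of truncated series and at most one division. The intermediate numbers therefore have polynomial length as well. This completes the proof of Theorem \ref{thm:extend}.

\end{document}
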